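# The Cost of Quantifiers in Tame Graph Neural Networks

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Graph neural networks (*GNNs*) classify the nodes of a graph by repeatedly aggregating feature vectors. Barceló et al. [2] related them to logic by two constructions. The first captures every formula of graded modal logic, or $\mathcal{ALCQ}$, by aggregating over neighbors. The second adds a global *readout*, which gives the *ACR-GNNs*, and captures all of $\mathrm{FOC}_2$, two-variable first-order logic with counting. It is now known that ACR-GNNs also capture first-order properties outside $\mathrm{FOC}_2$ [9, 10]; see [11] for a survey.

The two constructions have very different costs. The first uses one feature per subformula, and it stays polynomial for richer modal logics [15]. The second passes through a translation into modal logic that is exponential [14]. This suggests a question: how many aggregations does a GNN really need in order to evaluate a quantifier?

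Earlier lower bounds do not settle it. The succinctness results for two-variable logic [7, 14] concern temporal and modal formulas, which cannot do real arithmetic. Communication bounds for GNNs [1, 13] count bits. Dimension bounds for aggregators [5, 16] need a continuum of input features. With finitely many colors and exact arithmetic, a sigmoid GNN of dimension one already *distinguishes* everything that the Weisfeiler-Lehman test does [3].

We answer the question for *tame* networks. These aggregate by sum, mean, maximum or minimum, and their other functions are definable in an o-minimal structure. This covers ReLU and sigmoid networks of any depth with arbitrary real weights. As in [2], a network must be correct on graphs of all sizes. We count *channels*, that is, scalar aggregations over all layers together. For a counting quantifier whose body is a Boolean matrix $M$ relating the colors of two nodes, we prove the following.

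- If the quantifier ranges over neighbors, or over non-neighbors, the optimal number of local channels is *exactly* a rank parameter of $M$, which we call its gap rank. The lower bound allows any number of readouts. The matching networks use semialgebraic functions.
- If it ranges over all nodes, the optimal number of readout channels is at least the order $\iota$ of the largest identity submatrix of $M$. For a fixed counting threshold, it is at most $O(\iota^2)$ times the logarithm of the number of colors.

It follows that the exponential cost cannot be removed. Over any fixed set of colors, the smallest tame ACR-GNN for an $\mathrm{FOC}_2$ formula of length $n$ has size $2^{\Theta(n/\log n)}$ in the worst case. We also give formulas with networks of polynomial size for which restricting one quantifier to neighbors forces every tame network to have superpolynomial size.

## 2 Graph Neural Networks and Channels

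Graphs are finite, undirected and simple. Each node $v$ has one color $c(v)$ from a finite set $\mathrm{Col}$, and $\mathcal N(v)$ is its set of neighbors. An *ACR-GNN* with $L$ layers starts from one-hot encodings of the colors, possibly padded with zeros, and computes

$$\boldsymbol x_v^{(i)}=\mathrm{COM}^{(i)}\Big(\boldsymbol x_v^{(i-1)},\ \mathrm{AGG}^{(i)}\{\!\!\{\boldsymbol x_u^{(i-1)}\mid u\in\mathcal N(v)\}\!\!\},\ \mathrm{READ}^{(i)}\{\!\!\{\boldsymbol x_u^{(i-1)}\mid u\in V\}\!\!\}\Big)\in\mathbb R^{d_i}.$$

It outputs $\mathrm{CLS}(\boldsymbol x_v^{(L)})\in\{0,1\}$, and its *size* is $d_0+\dots+d_L$. It *captures* a formula $\varphi(v)$ if, in every graph, it accepts exactly the nodes satisfying $\varphi$. It is *simple* if it aggregates by sums and each $\mathrm{COM}^{(i)}$ is an affine map followed by an activation. It is *homogeneous* if all layers are equal. Our simple networks use the activation $\sigma(t)=\min(1,\max(0,t))$.

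Fix an *o-minimal* expansion of the real field, meaning one in which every definable subset of $\mathbb R$ is a finite union of points and intervals. A function is *tame* if it is definable there with real parameters. Semialgebraic functions are always tame. By Wilkie's theorem [17] we may take the real exponential field, in which every feedforward network with ReLU, truncated ReLU, sigmoid, tanh or softplus activations is tame. An ACR-GNN is *tame* if its functions COM and CLS are tame and each coordinate is aggregated by sum, mean, maximum or minimum.

It is convenient to perform the aggregations one at a time.

**Definition 2.1.** A *tame network* is a finite sequence of *channels*. Channel $i$ is *local* or *global*, is of type *sum* or *max*, and has a tame message function $\mu_i:\mathrm{Col}\times\mathbb R^{i-1}\to\mathbb R$. The state of $v$ after channel $i$ is
$$s_i(v)=(c(v),z_1(v),\dots,z_i(v)).$$
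Here $z_i(v)$ is the sum or maximum of $\mu_i(s_{i-1}(u))$ over $u\in\mathcal N(v)$ for a local channel, and over $u\in V$ for a global one. Messages of max channels are positive, and $\max\emptyset=0$. The output is a tame function of the final state.

We write $\mathrm{loc}(\varphi)$ for the least number of local channels of a tame network capturing $\varphi$, with no limit on global channels. We define $\mathrm{glob}(\varphi)$ symmetrically.

Positivity is no restriction, because $t\mapsto t+\sqrt{1+t^2}$ is an increasing bijection from $\mathbb R$ onto $(0,\infty)$. Minima reduce to maxima. Means reduce to sums once one local channel has computed the degree and one global channel has computed $|V|$. Hence *every tame ACR-GNN capturing $\varphi$ has size at least $\max(\mathrm{loc}(\varphi),\mathrm{glob}(\varphi))$*.

## 3 Local Channels and Gap Rank

Let $\mathrm{Col}$ be the disjoint union of nonempty sets $X$ and $Y$, and let $M\in\{0,1\}^{X\times Y}$. Write $M(v,u)$ for the quantifier-free formula saying that $v$ has a color $x\in X$, that $u$ has a color $y\in Y$, and that $M_{xy}=1$. For $N\ge1$ we consider

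$$\begin{aligned}
\mathrm{near}_M^N(v)&:=\exists^{\ge N}u\,\big(E(v,u)\wedge M(v,u)\big),\\
\mathrm{far}_M^N(v)&:=\exists^{\ge N}u\,\big(\neg E(v,u)\wedge M(v,u)\big),\\
\mathrm{any}_M^N(v)&:=\exists^{\ge N}u\ M(v,u).
\end{aligned}$$

The direct construction spends one channel on each row of $M$, or one on each column. This can be wasteful. Suppose that colors are numbered and $M_{xy}=1$ exactly when $x\le y$. After a readout has computed $n=|V|$, let a node of color $y\in Y$ send $(n+1)^y$. A node of color $x\in X$ then satisfies $\mathrm{near}^1_M$ exactly when it receives a sum of at least $(n+1)^x$. The following parameter measures how far this idea goes.

**Definition 3.1.** The *gap rank* $\mathrm{grk}(M)$ is the least $r$ such that, for every $\varepsilon>0$, some real matrix $H$ of rank at most $r$ satisfies
$$|H_{xy}|\ge1\ \text{ if }M_{xy}=1,\qquad |H_{xy}|\le\varepsilon\ \text{ if }M_{xy}=0.$$

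Taking $\varepsilon=0$ instead gives the nondeterministic rank of de Wolf [18], which can be much larger. The $T\times T$ order matrix above has nondeterministic rank $T$, but its gap rank is $1$, as witnessed by $H_{xy}=\varepsilon^{x-y}$. The inequality matrix has gap rank at most $2$, by $H_{xy}=x-y$. The $T\times T$ identity matrix has gap rank $T$, since $H$ is strictly diagonally dominant when $\varepsilon<1/T$.

**Theorem 3.2.** *For every Boolean matrix $M$ and every $N\ge1$,*
$$\mathrm{loc}(\mathrm{near}_M^N)=\mathrm{loc}(\mathrm{far}_M^N)=\mathrm{grk}(M).$$
*The optimum is attained with sum channels and semialgebraic functions. For $\mathrm{near}_M^N$ it is attained with one global channel.*

In the optimal network all local channels can run in parallel. Thus, for these formulas, neither further rounds nor max aggregation save a single local channel, and counting costs nothing extra.

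The lower bound faces two obstacles. First, neighbor counts are integers, and a single real linear form can be injective on integer vectors. We use tameness to find ranges of counts in which the network must also be correct on *fractional* graphs. Second, edges are undirected, so a node can influence the messages that it later receives. We surround the nodes with colors in $Y$ by a fractional background that cancels the influence of a group of test nodes exactly. The test nodes then see a fixed linear image of their counts, from which we extract $H$. The proof is in Appendix A.

Both tameness and correctness on all graph sizes are needed. The messages $(n+1)^y$ encode all counts in one number, as in [19]. Arbitrary functions can decode this number, and so can tame functions when $n$ is bounded.

## 4 Global Channels and Identity Submatrices

All nodes receive the same value from a global channel, so they can agree on what to ask next. This leads to a different parameter. Let $\iota(M)$ be the largest $t$ for which there are rows $x_1,\dots,x_t$ and columns $y_1,\dots,y_t$ with $M_{x_iy_j}=1$ exactly when $i=j$. By the identity example above, $\iota(M)\le\mathrm{grk}(M)$.

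**Theorem 4.1.** *For every Boolean matrix $M$ and every $N\ge1$, with $\iota=\iota(M)$,*
$$\iota\ \le\ \mathrm{glob}(\mathrm{any}_M^N)\ \le\ N\big(\lceil 6\iota^2\ln(|Y|+1)\rceil+\iota\big).$$

Suppose that colors are $k$-bit strings and $N$ is fixed. Then $k^{O(1)}$ global channels suffice if and only if $\iota(M)\le k^{O(1)}$. In this sense, an embedded equality test is the only obstacle to using few readout channels. The proof is in Appendix B.

## 5 The Size of ACR-GNNs for $\mathrm{FOC}_2$

We now fix the set of colors and let the formula grow. The *length* of a formula is its number of symbols, with counting thresholds written in binary.

**Theorem 5.1.** *Fix any nonempty finite set of colors.*

1. *Every unary $\mathrm{FOC}_2$ formula of length at most $n$ is captured by a simple homogeneous ACR-GNN of size $2^{O(n/\log n)}$.*
2. *For every large $n$ there are unary $\mathrm{FOC}_2$ formulas $\varphi,\varphi'$ of length at most $n$ such that $\mathrm{loc}(\varphi)$ and $\mathrm{glob}(\varphi')$ are $2^{\Omega(n/\log n)}$. The formula $\varphi$ is equivalent to an $\mathcal{ALCQ}$ formula. With four or more colors, neither formula needs counting quantifiers.*

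The hard formulas ask for a node that agrees with the current one on $k$ properties. This pattern comes from the succinctness proofs in [7, 14]. Theorem 5.1 shows that it stays hard for networks with exact real arithmetic and unlimited tame computation at each node.

In terms of what can be expressed, global quantifiers are the demanding ones, since they require readouts [2]. In terms of size, the comparison can go the other way.

**Theorem 5.2.** *Over four colors there are two-variable formulas $\psi_k(v,u)$ of length $O(k^2\log k)$, without counting, such that:*

1. *$\exists u\,\psi_k(v,u)$ is captured by a simple homogeneous ACR-GNN with $O(k^2)$ layers of dimension $O(k^2)$;*
2. *every tame network capturing $\exists u\,(E(v,u)\wedge\psi_k(v,u))$ has at least $\sqrt{2^{k/2}-1}$ local channels.*

Here $\psi_k$ tests an inner product modulo 2. With readouts, the nodes can jointly perform Gaussian elimination. No comparable shortcut exists for all neighborhoods at once. The proofs are in Appendices C and D.

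## References

[1] A. Aamand, J. Y. Chen, P. Indyk, S. Narayanan, R. Rubinfeld, N. Schiefer, S. Silwal, and T. Wagner. Exponentially improving the complexity of simulating the Weisfeiler-Lehman test with graph neural networks. In *NeurIPS*, 2022.

[2] P. Barceló, E. V. Kostylev, M. Monet, J. Pérez, J. Reutter, and J.-P. Silva. Logical expressiveness of graph neural networks. Short paper; extended version in *ICLR*, 2020.

[3] C. Bravo, A. Kozachinskiy, and C. Rojas. On dimensionality of feature vectors in MPNNs. In *ICML*, 2024.

[4] K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM*, 42(2):488–499, 1995.

[5] G. Corso, L. Cavalleri, D. Beaini, P. Liò, and P. Veličković. Principal neighbourhood aggregation for graph nets. In *NeurIPS*, 2020.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

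[7] K. Etessami, M. Y. Vardi, and T. Wilke. First-order logic with two variables and unary temporal logic. *Information and Computation*, 179(2):279–295, 2002.

[8] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *J. Comput. Syst. Sci.*, 65(4):612–625, 2002.

[9] M. Funk and D. Kojelis. Towards understanding the expressive power of GNNs with global readout. arXiv:2604.22870, 2026.

[10] S. P. Hauke and P. A. Wałęga. Aggregate-combine-readout GNNs are more expressive than logic C². arXiv:2508.06091, 2025.

[11] A. Kuusisto and C. Lutz. Where modal logic meets machine learning: graph neural networks. arXiv:2612.02011, 2026.

[12] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2:285–318, 1988.

[13] A. Loukas. What graph neural networks cannot learn: depth vs width. In *ICLR*, 2020.

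[14] C. Lutz, U. Sattler, and F. Wolter. Modal logic and the two-variable fragment. In *CSL*, pages 247–261, 2001.

[15] P. Nunn, M. Sälzer, F. Schwarzentruber, and N. Troquard. A logic for reasoning about aggregate-combine graph neural networks. arXiv:2405.00205, 2024.

[16] E. Wagstaff, F. B. Fuchs, M. Engelcke, I. Posner, and M. A. Osborne. On the limitations of representing functions on sets. In *ICML*, 2019.

[17] A. J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *J. Amer. Math. Soc.*, 9(4):1051–1094, 1996.

[18] R. de Wolf. Nondeterministic quantum query and communication complexities. *SIAM J. Comput.*, 32(3):681–699, 2003.

[19] K. Xu, W. Hu, J. Leskovec, and S. Jegelka. How powerful are graph neural networks? In *ICLR*, 2019.

## A Proof of Theorem 3.2

Throughout, $Y_x=\{y\in Y\mid M_{xy}=1\}$. We use two standard facts [6, Chapters 3 and 6].

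- *Cell decomposition.* Given finitely many tame functions on $\mathbb R^n$, there is a finite partition of $\mathbb R^n$ into cells on each of which all of them are continuous. The partition is built one coordinate at a time. The cylinder over each cell $C\subseteq\mathbb R^i$ is cut along the graphs of finitely many continuous functions $f_1<\dots<f_s$ on $C$.
- *Semialgebraic choice.* A semialgebraic family of nonempty sets has a semialgebraic choice function.

### A.1 The upper bound

Let $r=\mathrm{grk}(M)$. If $r=0$, then $M=0$ and there is nothing to prove. For a real number $n\ge1$ put $t=4(n+N)$. We claim that some matrix $H=UW$, with $U\in\mathbb R^{X\times r}$ and $W\in\mathbb R^{r\times Y}$, satisfies the following for every $x$:

1. $|H_{xy}|\le1/t$ for $y\notin Y_x$, and $|H_{xy}|\ge1$ for $y\in Y_x$;
2. for distinct $y,y'\in Y_x$, one of $|H_{xy}|$ and $|H_{xy'}|$ is at least $t$ times the other.

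Start from Definition 3.1 with $\varepsilon=t^{-2|X||Y|-1}$. Process the columns in turn, multiplying each by $t^{2e}$ for some $e\in\{0,\dots,|X||Y|\}$. For each row and each earlier column, condition 2 excludes at most one value of $e$, so some value remains. Condition 1 holds after this scaling, which proves the claim.

Both conditions are semialgebraic in $(n,U,W)$, so we can choose $U$ and $W$ as semialgebraic functions of $n$.

The network first computes $n=|V|$ in a global channel. A node of color $y\in Y$ then sends column $y$ of $W$ through $r$ local sum channels, while all other nodes send zero. A node of color $x\in X$ multiplies the result by row $x$ of $U$ and obtains
$$S=\sum_y m_yH_{xy},$$
where $m_y$ is its number of neighbors of color $y$. For $\mathrm{far}_M^N$ we also send the columns through $r$ global channels and subtract the local sums. Then $m_y$ counts non-neighbors instead.

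Nodes with colors in $Y$ reject. A node of color $x$ rejects if and only if there are nonnegative integers $(m'_y)_{y\in Y_x}$, with sum less than $N$, such that
$$\Big|S-\sum_{y\in Y_x}m'_yH_{xy}\Big|\le\frac14. \tag{1}$$
This is a finite disjunction of semialgebraic conditions.

If the node has fewer than $N$ witnesses, then $m'_y=m_y$ satisfies (1), because the remaining terms total at most $n/t$ in absolute value. Otherwise every candidate $m'$ differs from $m$ somewhere on $Y_x$. Among the coordinates where they differ, take the one with the largest value $h=|H_{xy}|\ge1$. It contributes at least $h$ in absolute value, and all other coordinates together contribute at most $(n+N)h/t=h/4$. So (1) fails, and the network is correct.

### A.2 Two lemmas

The first lemma lets us replace integer counts by real ones.

**Lemma A.1.** *Let $F:\mathbb R^n\to\mathbb R^s$ be tame, and let $K,N$ be positive integers. There are integers $a_1,\dots,a_n\ge N$, with $a_{i+1}>Ka_i$, such that the restriction of $F$ to*
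$$\Omega=\prod_{i=1}^n\big(\{0\}\cup[a_i,Ka_i]\big)$$
*is continuous. In particular, a $\{0,1\}$-valued component of $F$ has the same value at a point of $\Omega$ as at the integer point obtained by replacing each nonzero coordinate by the corresponding $a_i$.*

*Proof.* For $Z\subseteq\{1,\dots,n\}$, let $F_Z$ set the coordinates in $Z$ to zero and then apply $F$. Take a cell decomposition for all the functions $F_Z$. Let $C_1\subseteq\mathbb R$ be the cell that is unbounded above, and let $C_{i+1}$ be the topmost cell over $C_i$. Thus $C_{i+1}=\{(z,t)\mid z\in C_i,\ t>f(z)\}$, where $f$ is continuous or identically $-\infty$.

Choose $a_1\ge N$ in $C_1$. Suppose that $\prod_{l\le i}[a_l,Ka_l]\subseteq C_i$. Then $f$ is bounded above on this compact box, so every sufficiently large integer $a_{i+1}$ extends the inclusion to $i+1$. In the end every $F_Z$ is continuous on $\prod_i[a_i,Ka_i]$.

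The set $\Omega$ is a disjoint union of $2^n$ compact boxes, one for each set $Z$ of zero coordinates. On the box of $Z$, the function $F$ is continuous because $F_Z$ is. The last assertion holds because each box is connected. □

The second lemma builds the background. Let $J$ be a set of $D+1$ *slots*, and give each slot $j$ a nonempty compact metric space $O_j$ of *options*. Put $Q=2^{D+2}$ and let $K\ge2Q^D$. A *configuration* $\omega$ assigns to each slot a weight $\pi_j\in\{0\}\cup[1,K]$ and an option $o_j\in O_j$.

Suppose that $D$ *observations* of $\omega$ are made in sequence, each of one of the forms
$$h_i(\omega)=\sum_j\pi_j\,g_{ij}\big(o_j,h_{<i}(\omega)\big)\qquad\text{or}\qquad h_i(\omega)=\max_{j:\,\pi_j>0}g_{ij}\big(o_j,h_{<i}(\omega)\big). \tag{2}$$
Here $h_{<i}=(h_1,\dots,h_{i-1})$. The functions $g_{ij}$ are real-valued, and nonnegative in the second case. As before, $\max\emptyset=0$.

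**Lemma A.2.** *Assume that $o\mapsto g_{ij}(o,h_{<i}(\omega))$ is continuous on $O_j$ whenever slot $j$ has weight $0$ in $\omega$. Then there are a slot $j^*$ and a configuration $\omega$ in which $j^*$ has weight $0$, with the following property. For every $o\in O_{j^*}$, some configuration gives $j^*$ weight $1$ and option $o$, and has the same $D$ observations as $\omega$.*

*Proof.* The argument is Gaussian elimination with pivoting, and it spends one slot on each observation. Put $t_i=Q^{D+1-i}$.

After step $i$, for $0\le i\le D$, we will have distinct slots $j_1,\dots,j_i$ with fixed options, and numbers $\eta_1,\dots,\eta_i$. The other slots are *free*. For each free slot $j$ we will also have a continuous map $o\mapsto\lambda_i(j,o)\in\mathbb R^J$ on $O_j$. Write $\gamma_{sb}(o)=g_{sb}(o,\eta_{<s})$. We maintain three invariants.

(a) The vector $\lambda_i(j,o)$ has entry $1$ at $j$ and vanishes outside $\{j_1,\dots,j_i,j\}$. Its entries have absolute value at most $2^i$.

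(b) The weights $\pi^i=\sum_{s\le i}t_s\lambda_{s-1}(j_s,o_{j_s})$, with the fixed options, form a configuration whose first $i$ observations are $\eta_1,\dots,\eta_i$. The options of the free slots do not matter here.

(c) Let $s\le i$, let $j$ be free, and give $j$ any option $o_j=o$. If observation $s$ is a sum, then $\sum_b\lambda_i(j,o)_b\,\gamma_{sb}(o_b)=0$. If it is a maximum, then $\gamma_{sj}(o)\le\eta_s$.

For $i=0$ we take $\lambda_0(j,o)$ to be the unit vector at $j$. The invariants up to step $i$ have the following consequence.

(∗) *For every free $j$ and every $o\in O_j$, the weights $\pi^i+t_{i+1}\lambda_i(j,o)$, with $o_j=o$, form a configuration whose first $i$ observations are $\eta_1,\dots,\eta_i$.*

Indeed, slot $j$ has weight $t_{i+1}\in[1,K]$, and the other free slots have weight $0$. By (a), the weight of $j_s$ differs from $t_s$ by at most
$$2^D\sum_{l>s}t_l\le \frac{2^D}{Q-1}\,t_s\le \frac{t_s}{3}.$$
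Since $4\le t_s\le Q^D$, this weight lies in $[1,K]$. The observations agree with those of $\pi^i$ by induction on $s$, using (c): a sum changes by zero, and a maximum gains one term that is at most $\eta_s$. This proves (∗).

We now perform step $i+1\le D$. By (b) and the hypothesis, $\gamma_{i+1,j}$ is continuous for every free $j$. The maxima below, taken over free slots and their options, therefore exist by compactness.

*Case 1: observation $i+1$ is a maximum.* Choose $(j_{i+1},o_{j_{i+1}})$ to maximize $\gamma_{i+1,j}(o)$, and put $\lambda_{i+1}=\lambda_i$.

*Case 2: observation $i+1$ is a sum.* Put $\rho(j,o)=\sum_b\lambda_i(j,o)_b\,\gamma_{i+1,b}(o_b)$, where $o_j=o$. Choose $(j_{i+1},o_{j_{i+1}})$ to maximize $|\rho|$. For the remaining free slots put
$$\lambda_{i+1}(j,o)=\lambda_i(j,o)-\frac{\rho(j,o)}{\rho(j_{i+1},o_{j_{i+1}})}\,\lambda_i(j_{i+1},o_{j_{i+1}}),$$
where $0/0$ is read as $0$. The quotient has absolute value at most $1$.

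In both cases (a) is preserved. Let $\eta_{i+1}$ be observation $i+1$ of $\pi^{i+1}$. Then (∗) gives (b). Invariant (c) persists for $s\le i$ by linearity, and it holds for $s=i+1$ by the choice just made.

After step $D$ one slot $j^*$ is still free. Take $\omega$ with weights $\pi^D$, and apply (∗) with $t_{D+1}=1$. □

### A.3 The lower bound

Consider a tame network with $\ell$ local and $g$ global channels that captures $\mathrm{near}_M^N$ or $\mathrm{far}_M^N$. Put $D=\ell|Y|+g$ and $Q=2^{D+2}$. Take a set $J$ of $D+1$ slots and any integer $K\ge2Q^D$.

**The graphs.** The parameters are colors $x_j\in X$ and integers $p_j\ge0$, $P\ge1$ and $0\le m_{jy}\le P$, for $j\in J$ and $y\in Y$. Put $e_{jy}=m_{jy}$ in the case of near, and $e_{jy}=P-m_{jy}$ in the case of far.

The graph has *senders* $(y,s)$ of color $y$, for $s\in\mathbb Z_P$. It has *receivers* $(j,q,s)$ of color $x_j$, for $1\le q\le p_j$ and $s\in\mathbb Z_P$. We join $(j,q,s)$ to $(y,s+d)$ for $0\le d<e_{jy}$. Then a receiver in slot $j$ has $e_{jy}$ neighbors of color $y$, and a sender of color $y$ has $p_je_{jy}$ neighbors in slot $j$. In both cases, a receiver in slot $j$ has $\sum_{y\in Y_{x_j}}m_{jy}$ witnesses.

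By induction on the channels, all senders of one color share a state, and so do all receivers in one slot. Write $\mu_i[y]$ and $\mu_i[j]$ for their messages in channel $i$. A local sum channel gives
$$z_i(j)=\sum_ye_{jy}\,\mu_i[y],\qquad z_i(y)=\sum_jp_je_{jy}\,\mu_i[j].$$
A local max channel gives
$$z_i(j)=\max_{y:\,e_{jy}>0}\mu_i[y],\qquad z_i(y)=\max_{j:\,p_j>0,\ e_{jy}>0}\mu_i[j].$$
A global channel gives every node the value
$$P\sum_y\mu_i[y]+P\sum_jp_j\,\mu_i[j]\qquad\text{or}\qquad\max\Big(\max_y\mu_i[y],\ \max_{j:\,p_j>0}\mu_i[j]\Big).$$

**Real parameters.** These recurrences define states, messages and outputs for all real values of $p_j$, $m_{jy}$ and $P$, including for slots with $p_j=0$. All of these are tame functions of the parameters. Let $F$ list them all, for all of the finitely many choices of $(x_j)_{j\in J}$.

Apply Lemma A.1 to $F$, with $P$ as the last coordinate. It gives integers $a_j$, $a_{jy}$ and $a_P$. Fix $P=a_P$, which exceeds every $Ka_{jy}$, and write
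$$p_j=a_j\pi_j,\qquad m_{jy}=a_{jy}w_{jy},\qquad\text{with }\ \pi_j,w_{jy}\in\{0\}\cup[1,K].$$
The integer points in Lemma A.1 describe actual graphs, in which every nonzero $m_{jy}$ is at least $N$. The network is correct on those graphs. Hence, for all the real parameter values above,

$$\text{if }\pi_j>0,\text{ then slot }j\text{ accepts if and only if }w_{jy}>0\text{ for some }y\in Y_{x_j}. \tag{3}$$

**Fixing the messages of the senders.** Let the option of slot $j$ be $(x_j,(w_{jy})_y)$. It ranges over the compact space $X\times(\{0\}\cup[1,K])^Y$. We go through the channels in order and record $D$ observations:

- for a local channel, the $|Y|$ numbers $z_i(y)$;
- for a global channel, $\sum_jp_j\mu_i[j]$ or $\max_{j:\,p_j>0}\mu_i[j]$, according to its type.

By induction, the states of the senders and the values of the global channels are functions of the observations made so far. The state of slot $j$ is a function of those observations and its own option. So the observations have the form (2). For local sum, local max, global sum and global max channels, respectively, the term belonging to slot $j$ is
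$$a_je_{jy}\,\mu_i[j],\qquad \mathbf 1[e_{jy}>0]\,\mu_i[j],\qquad a_j\,\mu_i[j],\qquad \mu_i[j].$$

If $\pi_j=0$, then varying the option of $j$ changes no observation. Meanwhile $\mu_i[j]$ varies continuously by Lemma A.1, and $\mathbf 1[e_{jy}>0]$ is locally constant. So Lemma A.2 applies.

We obtain a slot $j^*$ and, for each of its options $(x,w)$, a configuration in which it has weight $1$. All these configurations have the same observations. They therefore have the same sender messages $A_{iy}:=\mu_i[y]$ and the same values in all global channels. Among them, the output of $j^*$ depends only on $x$ and on the $\ell$ values that $j^*$ receives in local channels.

**A linear image.** Define $B\in\mathbb R^{\ell\times Y}$ with one row for each local channel $i$.

For a sum channel put $B_{iy}=a_{j^*y}A_{iy}$. Then $z_i(j^*)$ equals $(Bw)_i$ in the case of near, and a constant minus $(Bw)_i$ in the case of far.

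For a max channel, list the distinct values among the $A_{iy}$ in increasing order. Put $B_{iy}=\Lambda^s$ if $A_{iy}$ is the $s$-th value, where $\Lambda=K|Y|+1$. If $w=0$, then $(Bw)_i=0$. Otherwise $(Bw)_i\in[\Lambda^s,\Lambda^{s+1})$, where $s$ is the largest position that occurs on the support of $w$. So $(Bw)_i$ determines $z_i(j^*)$ in the case of near. In the case of far, $z_i(j^*)$ is constant, because every $e_{j^*y}$ is positive.

Thus $x$ and $Bw$ determine the output of $j^*$. By (3), for all $x\in X$ and $w,w'\in(\{0\}\cup[1,K])^Y$,

$$\text{if }w\text{ vanishes on }Y_x\text{ and }w'\text{ does not, then }Bw\ne Bw'. \tag{4}$$

**The matrix $H$.** Let $B_y$ denote column $y$ of $B$. Fix $x\in X$ and $y\in Y_x$, and consider the compact convex set
$$C=\Big\{\sum_{z\notin Y_x}\delta_zB_z\ \Big|\ |\delta_z|\le K-1\Big\}.$$
Suppose that $B_y=\sum_z\delta_zB_z\in C$. For $z\notin Y_x$ write $\delta_z=w_z-w'_z$ with $w_z,w'_z\in[1,K]$. Put $w'_y=1$, and set all other coordinates of $w$ and $w'$ to zero. Then $Bw=Bw'$, contrary to (4).

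So $B_y\notin C$, and some linear functional $f_{xy}$ satisfies
$$f_{xy}(B_y)>\max_Cf_{xy}=(K-1)\sum_{z\notin Y_x}|f_{xy}(B_z)|.$$
After scaling, $f_{xy}(B_y)=1$ and $|f_{xy}(B_z)|\le1/(K-1)$ for all $z\notin Y_x$.

Let $f_x=\sum_{y\in Y_x}\theta_yf_{xy}$, where the $\theta_y$ are independent and uniform in $[-1,1]$. For $y\in Y_x$, once the other coefficients are fixed, $f_x(B_y)$ is $\theta_y$ plus a constant. Hence $|f_x(B_y)|<1/(2|Y|)$ has probability at most $1/(2|Y|)$. By the union bound, we can fix the coefficients so that this happens for no $y\in Y_x$.

Put $H_{xy}=2|Y|\,f_x(B_y)$. This matrix has rank at most $\ell$. Its entries have absolute value at least $1$ where $M$ is $1$, and at most $2|Y|^2/(K-1)$ where $M$ is $0$. Since $K$ can be arbitrarily large, $\mathrm{grk}(M)\le\ell$. □

## B Proof of Theorem 4.1

We may assume that $M\ne0$, so that $\iota\ge1$.

**Lower bound.** Suppose that a tame network with $D<\iota$ global channels captures $\mathrm{any}_M^N$. Choose an identity submatrix with rows $x_j$ and columns $y_j$, indexed by a set $J$ of $D+1$ slots. Consider the edgeless graph with one node of each color $x_j$ and $p_j$ nodes of each color $y_j$. All local channels return $0$ on it.

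As in Appendix A.3, the computation extends to a tame function of real parameters $p_j$. Apply Lemma A.1 with $K=2Q^D$, where $Q=2^{D+2}$. It gives integers $a_j\ge N$ with the following property. Whenever $p_j=a_j\pi_j$ with all $\pi_j\in\{0\}\cup[1,K]$, the node of color $x_j$ accepts if and only if $\pi_j>0$.

For each global channel, observe the sum or maximum of the messages of the nodes with colors in $Y$. These observations determine all states. They have the form (2), with one option per slot, so the continuity hypothesis is trivial. Lemma A.2 gives two configurations with the same observations, one with $\pi_{j^*}=0$ and one with $\pi_{j^*}=1$. The node of color $x_{j^*}$ has the same output in both, a contradiction.

**Upper bound.** We combine the halving method [12] with the use of small bases, as in [4]. For $S\subseteq Y$ let
$$R(S)=\{x\in X\mid M_{xy}=1\text{ for some }y\in S\}.$$
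A *basis* of $S$ is a minimal subset $S_0\subseteq S$ with $R(S_0)=R(S)$. Each column of a basis has a $1$ in some row where the other columns of the basis have $0$. Hence $|S_0|\le\iota$, and there are at most $(|Y|+1)^\iota$ sets of the form $R(S)$.

Let $S$ be the set of colors from $Y$ that occur in the graph. All nodes maintain the same family $\mathcal V$ of candidates for $R(S)$. Initially it consists of all sets of that form. Call $y$ *popular* if at least a fraction $1-1/(3\iota)$ of the members of $\mathcal V$ contain $R(\{y\})$.

Fix an order on $Y$. While $|\mathcal V|\ge2$, one global max channel returns the largest unpopular color in $S$, or reports that there is none.

- If it returns $y$, we keep the members that contain $R(\{y\})$. Their fraction is less than $1-1/(3\iota)$.
- Otherwise every color in a basis of $S$ is popular. By the union bound, at least two thirds of the members of $\mathcal V$ contain $R(S)$. We keep the subfamily $\mathcal V'$ of members that are contained in at least two thirds of the members of $\mathcal V$. An inclusion-maximal member of $\mathcal V'$ has at least $\frac23|\mathcal V|-1$ proper supersets in $\mathcal V$, none of which is in $\mathcal V'$. Hence $|\mathcal V'|\le\frac13|\mathcal V|+1\le\frac56|\mathcal V|$.

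In both cases $R(S)$ is kept, and $|\mathcal V|$ is multiplied by at most $1-1/(6\iota)$. After at most $\lceil6\iota^2\ln(|Y|+1)\rceil$ channels, only $R(S)$ remains.

Let $S'\subseteq S$ be the set of colors that were returned. The procedure would receive the same answers on $S'$ as on $S$, so $R(S')=R(S)$. The nodes choose a basis of $S'$ by a fixed rule and count its colors with $\iota$ global sum channels. This completes one *phase*.

We run $N$ phases, each ignoring the colors already counted. A node accepts if the counted colors give it at least $N$ witnesses. If all its witnesses have been counted, this is correct. Otherwise some witness color stayed uncounted throughout. Then every phase counted a new witness color for this node, so the node correctly accepts.

The choices of messages and bases range over finite sets, and the final test is a linear inequality in the counts. So the network is tame. □

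## C Proof of Theorem 5.1

### C.1 The upper bound

We use the method of [2], which stores one truth value in each coordinate. A *gate* assigns a value in $\{0,1\}$ to each node. It applies $\sigma$ to an integer affine combination of colors and earlier gates, taken at the node, summed over its neighbors, or summed over the graph. Negation, conjunction, disjunction, and disjunction over all neighbors or all nodes are gates.

A list of $q$ gates is evaluated by a simple homogeneous ACR-GNN with $q$ layers of dimension $q+|\mathrm{Col}|$. Every layer copies the colors and recomputes every gate. By induction, gate $i$ is correct from layer $i$ on. So it suffices to find a list of $2^{O(n/\log n)}$ gates.

We construct a gate for every subformula with at most one free variable. Atoms and connectives are immediate. Up to swapping the two variables, the remaining case is $\exists^{\ge N}u\,\psi(v,u)$. Here $\psi$ is a Boolean combination of binary atoms relating $v$ and $u$, and of *components*. A component is an atom or a quantified formula with at most one free variable.

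Let $s$ be the number of distinct components in which $u$ is not free. They are distinct strings over a fixed alphabet, say of size $a$, and they occupy disjoint parts of the formula. There are $O(\sqrt n)$ strings of length at most $\frac12\log_an$, and at most $2n/\log_an$ components are longer than that. Hence $s=O(n/\log n)$.

Fix truth values $\tau\in\{0,1\}^s$ for these components. According to whether $u$ is equal to $v$, adjacent to $v$, or neither, $\psi$ becomes a Boolean combination $\alpha_\tau(u)$, $\beta_\tau(u)$ or $\gamma_\tau(u)$ of the other components. These three formulas take $O(n)$ gates. If $\tau$ is the correct assignment at $v$, then the number of witnesses is
$$\alpha_\tau(v)-\gamma_\tau(v)+\sum_{u\in\mathcal N(v)}\big(\beta_\tau(u)-\gamma_\tau(u)\big)+\sum_{u\in V}\gamma_\tau(u).$$
Subtracting $N-1$ and applying $\sigma$ tests the threshold in one gate. Another $O(n2^s)$ Boolean gates select the correct $\tau$. There are at most $n$ quantifiers, so the total is $2^{O(n/\log n)}$. □

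### C.2 The lower bound

We encode many colors by attaching trees with few colors. For each color $a\in X\cup Y$, fix a finite rooted tree $T_a$ colored from another set. Given a graph $G$ over $X\cup Y$, let $G^*$ replace each node $v$ by a copy of $T_{c(v)}$. The root of the copy is identified with $v$ and keeps the edges of $v$.

**Lemma C.1.** *For every tame network $\mathcal A^*$ there is a tame network $\mathcal A$, with the same numbers of local and global channels, such that $\mathcal A(G,v)=\mathcal A^*(G^*,v)$ for all $G$ and all nodes $v$ of $G$.*

*Proof.* We maintain that the states of all nodes in the tree of $v$ are tame functions of the state of $v$ in $\mathcal A$. In a local channel, $v$ sends the message of its root. It combines the value it receives with the messages of the root's children. Every other node of the tree has all its neighbors inside the tree. In a global channel, $v$ sends the sum or maximum of the messages of its whole tree. □

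Suppose first that colors $0,1,2,3$ are available. Let $k\ge2$ and $h=\lceil\log_2(k+1)\rceil$. There are at least $2^h$ words $b_1\cdots b_h$ over $\{1,2,3\}$ with $b_l\ne b_{l+2}$ for all $l$. Choose $k+1$ of them, numbered $0,\dots,k$.

Let $P_i(v)$ say that there is a walk $v,v_1,\dots,v_h$ in which the colors of $v_1,\dots,v_h$ spell word $i$. This is a modal formula. It can be written with two variables, without counting, in length $O(\log k)$.

Let $X$ and $Y$ be disjoint copies of $\{0,1\}^k$. The tree $T_a$ has a root of color $0$. For each $i$ with $a_i=1$, it has a pendant path that spells word $i$. If $a\in Y$, it also has a path for word $0$.

Consider a walk in $G^*$ that starts at a root and spells one of the chosen words. It cannot enter a root, because roots have color $0$. It cannot turn back inside a path, because $b_l\ne b_{l+2}$. So it runs down one pendant path. Hence $P_i$ holds at a root exactly when the path for word $i$ is attached to it.

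Write $\mathrm{Root}$ for the predicate of color $0$, and define
$$\delta(v,u):=\mathrm{Root}(v)\wedge\mathrm{Root}(u)\wedge\neg P_0(v)\wedge P_0(u),$$
$$\mathrm{eq}_k(v,u):=\delta(v,u)\wedge\bigwedge_{i=1}^k\big(P_i(v)\leftrightarrow P_i(u)\big).$$
The formulas
$$\varphi(v):=\exists u\,\big(E(v,u)\wedge\mathrm{eq}_k(v,u)\big),\qquad\varphi'(v):=\exists u\ \mathrm{eq}_k(v,u)$$
have length $O(k\log k)$. A case distinction on the truth values of the $P_i(v)$ turns $\varphi$ into an equivalent $\mathcal{ALCQ}$ formula.

Let $I$ be the identity matrix of order $2^k$. At the roots of $G^*$, the formulas $\varphi$ and $\varphi'$ agree with $\mathrm{near}_I^1$ and $\mathrm{any}_I^1$ in $G$. Lemma C.1 and Theorems 3.2 and 4.1 give
$$\mathrm{loc}(\varphi)\ge2^k,\qquad\mathrm{glob}(\varphi')\ge2^k.$$
Taking $k=\Theta(n/\log n)$ proves the claim for four or more colors.

With fewer colors, we attach $i+2$ new leaves to every node of color $i$ in each tree, and then give all nodes the same color. The new leaves are the only nodes of degree one in $G^*$. In the formulas, we replace "has color $i$" by "has exactly $i+2$ neighbors of degree one". This is an $\mathcal{ALCQ}$ condition of constant length, and it fails at every new leaf. The same argument now applies. □

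## D Proof of Theorem 5.2

We use the four-color trees and the formulas of Appendix C.2. Put
$$\psi_k(v,u):=\delta(v,u)\wedge\bigoplus_{i=1}^k\big(P_i(v)\wedge P_i(u)\big).$$
Expanding the parity as a balanced tree gives a formula of length $O(k^2\log k)$.

**Part 1.** By Appendix C.1, it suffices to give $O(k^2)$ gates. The formulas $P_i$ take $O(k\log k)$ gates. Every node $u$ holds a vector $b(u)\in\mathbb F_2^k$. Initially this is $(P_1(u),\dots,P_k(u))$ if $\mathrm{Root}(u)\wedge P_0(u)$ holds, and zero otherwise. For $i=1,\dots,k$ we do the following.

1. Mark the nodes with $b(u)_i=1$.
2. For $l=1,\dots,k$, use a global disjunction to set $q^i_l=1$ if some marked node has $b(u)_l=1$, and $q^i_l=0$ otherwise. If $q^i_l=1$, unmark the nodes with $b(u)_l=0$.
3. At every node, replace $b(u)$ by $b(u)+b(u)_i\,q^i$.

The vector $q^i$ is the lexicographically largest vector held by a node marked in step 1, or zero if no node was marked. Each round takes $O(k)$ gates.

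After round $i$, the first $i$ coordinates of every $b(u)$ vanish. The span of the current vectors together with $q^1,\dots,q^i$ equals the span of the initial vectors. So $q^1,\dots,q^k$ span the same space as the initial vectors.

Therefore $\exists u\,\psi_k(v,u)$ holds if and only if $\mathrm{Root}(v)\wedge\neg P_0(v)$ holds and $(P_1(v),\dots,P_k(v))$ has inner product $1$ with some $q^i$. This test takes $O(k^2)$ further gates.

**Part 2.** Let $M_{xy}=\langle x,y\rangle\bmod2$ for $x,y\in\{0,1\}^k$. At the roots of $G^*$, the formula $\exists u\,(E(v,u)\wedge\psi_k(v,u))$ agrees with $\mathrm{near}^1_M$ in $G$. By Lemma C.1 and Theorem 3.2, it needs at least $r=\mathrm{grk}(M)$ local channels.

Take $H$ of rank at most $r$ as in Definition 3.1, with $\varepsilon=1/2$. The matrix with entries $\frac12-H_{xy}^2$ has rank at most $r^2+1$, and its entry at $(x,y)$ is nonzero with sign $(-1)^{\langle x,y\rangle}$. Forster [8] proved that every real matrix with this sign pattern has rank at least $2^{k/2}$. Hence $r\ge\sqrt{2^{k/2}-1}$. □
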